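# Decomposition methods with linear subproblems for monotone variational inequalities over Cartesian product sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies monotone variational inequalities over a product of $N$ compact convex sets, each accessible only through linear optimization. The mapping is monotone and Lipschitz continuous on the whole space, and accuracy is measured by the dual gap function. For mappings with a Lipschitz continuous Jacobian, we give a deterministic sequential (Gauss–Seidel type) algorithm which reaches accuracy $\varepsilon$ in $O(\alpha^2D^4/\varepsilon^2)+O(\varepsilon^{-4/3})$ sweeps over the components. Here $D$ bounds the diameter of the feasible set, and $\alpha$ bounds a single block column of the skew part of the Jacobian. When $P$ subproblems are solved at a time, $\alpha^2$ is replaced by $\min\{P\alpha^2,\kappa^2\}$, where $\kappa$ bounds the whole skew part. In large dimensions, no deterministic algorithm improves on the leading term. For affine mappings the complexity is determined up to absolute constants, and the sequential algorithm can save a factor of order $N$ over every deterministic Jacobi type algorithm. We also show that the Lipschitz constant of the Jacobian cannot be removed from the general bound, and that, uniformly in $N$, the exponent $4/3$ cannot be reduced below $5/4$.

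**Keywords:** Cartesian product sets, variational inequalities, linear subproblems, sequential algorithm, parallel processing, partially asynchronous algorithms, lower complexity bounds

## 1. Introduction

The subproblems of a decomposition method can be solved one after another or simultaneously. The first choice uses more recent information, and the second uses more processors. Anyone who parallelizes such a method needs to know what the recent information is worth.

Patriksson [18] studied this question for cost approximation algorithms in differentiable optimization. He found that the step lengths validated by his analysis shrink from the sequential version to the synchronized one, and again to the partially asynchronous one. He also pointed to asymmetric variational inequalities as a further field of application. A comparison of sufficient step length conditions does not, however, exclude a better parallel algorithm.

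In this paper we make the comparison for asymmetric problems with linear subproblems, and for all deterministic algorithms. The value of recent information turns out to be governed by how the asymmetry is distributed over the components.

### 1.1. The problem under study

Let $\mathcal C=\{1,\dots,N\}$ and $X=\prod_{i\in\mathcal C}X_i\subset\Re^n$, with $X_i\subset\Re^{n_i}$. The problem is to find $x^*\in X$ such that

[VIP]
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in X.$$

The following assumption is in force throughout.

ASSUMPTION 1 (Basic properties) *Each $X_i$ is nonempty, compact and convex. A point $x^0\in X$ and a bound $D>0$ on the diameter of $X$ are given. The mapping $F:\Re^n\to\Re^n$ is monotone and Lipschitz continuous with a known modulus $L>0$.*

A solution then exists. The *dual gap function*
$$G(x)=\max_{y\in X}\langle F(y),x-y\rangle$$
is nonnegative on $X$ and vanishes exactly at the solutions [7]. The set $X_i$ is accessed only through the subproblem

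[LP$_i(h_i)$]
$$\underset{s_i\in X_i}{\text{minimize}}\ \langle h_i,s_i\rangle .$$

A *sweep* consists of one subproblem for each $i\in\mathcal C$.

All vector norms are Euclidean, and matrix norms are the induced ones. The matrix $U_i$ embeds $\Re^{n_i}$ in $\Re^n$. The symmetric and skew parts of the Jacobian $F'(x)$ are $S(x)$ and $K(x)$, and
$$m(z,y)=\langle F(z)-F(y),z-y\rangle\ge0 .$$
The letter $C$ denotes absolute constants. The next two assumptions are used only where stated, and their constants are then taken to be known.

ASSUMPTION 2 (Asymmetry) *$F$ is continuously differentiable, and for all $x\in\Re^n$ and $i\in\mathcal C$,*
$$\|K(x)\|\le\kappa,\qquad\|K(x)U_i\|\le\alpha .$$

ASSUMPTION 3 (Smoothness) *$F'$ is Lipschitz continuous on $\Re^n$ with modulus $H\ge0$.*

The smallest valid constants satisfy $\alpha\le\kappa\le\min\{L,\sqrt N\alpha\}$. They vanish when $F$ is a gradient.

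The main example is traffic equilibrium with interacting links [6]. There, $x_i$ is the link flow of commodity $i$, the subproblem is a linear single-commodity flow problem, and
$$F(x)=A^{\mathrm T}c(Ax),\qquad A=[I\ \cdots\ I],\tag{1}$$
where $c$ is the monotone link cost mapping. If $c$ has Lipschitz modulus $L_c$, we may take $L=NL_c$. If the skew part of $c'$ is bounded by $\kappa_c$, we may take $\kappa=N\kappa_c$ and $\alpha=\sqrt N\kappa_c$. The ratio $\kappa^2/\alpha^2$ is then the number of commodities.

### 1.2. Methods with linear subproblems

For convex minimization, decomposed versions of the Frank–Wolfe method have been analyzed under random [14], cyclic [2], essentially cyclic [4] and asynchronous [21] updating. These analyses rest on the descent of an objective function, which [VIP] does not supply.

Frank–Wolfe type iterations for variational inequalities go back to Hammond [9]; see [8, 10] for results under additional conditions. General complexity bounds were obtained by Juditsky and Nemirovski [13], who solve a dual variational inequality (see also [5]), and by He and Harchaoui [11], who compute the projections of an extragradient method inexactly. These methods solve $O(\varepsilon^{-2})$ linear problems over $X$. In the present notation, the resulting benchmark is $O(L^2D^4/\varepsilon^2)$ sweeps. The exponent is optimal for a single set [15].

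Cyclic methods for variational inequalities are studied in [19, 22], but they require proximal subproblems. We know of no earlier result showing that, with linear subproblems, sequential processing lowers the complexity of [VIP].

### 1.3. Scope and preview

For $1\le P\le N$, put
$$\alpha_P=\min\{\sqrt P\,\alpha,\kappa\},\qquad R(\varepsilon)=\frac{(L+HD)D^2}{\varepsilon}+\left(\frac{\sqrt{LHD}\;D^2}{\varepsilon}\right)^{4/3}.$$
Table 1 lists the upper bounds. Each leading term is matched by a lower bound for deterministic algorithms in large dimensions.

*Table 1. Sweeps sufficient for $G\le\varepsilon$, up to absolute constants*

| Computing model | Leading term | Remainder | Assumptions |
|---|---|---|---|
| Sequential | $\alpha^2D^4/\varepsilon^2$ | $R(\varepsilon)$ | 1–3 |
| $P$ at a time, or delays below $P$ within a sweep | $\alpha_P^2D^4/\varepsilon^2$ | $R(\varepsilon)$ | 1–3 |
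| Synchronized parallel | $\kappa^2D^4/\varepsilon^2$ | $LD^2/\varepsilon$ | 1, 2 |

Section 2 shows that, between approximate solutions, a smooth monotone mapping is close to an affine mapping with a skew matrix. Section 3 uses this matrix to let each subproblem react to the preceding ones. Section 4 treats the parallel versions, and also mappings of the form (1), for which no differentiability is needed. Section 5 contains the lower bounds, including one which shows that a small $\alpha$ is of no use when $H$ is unrestricted. Section 6 lists what remains open.

## 2. Affine models of monotone mappings

### 2.1. A secant inequality

A monotone gradient satisfies $\|F(y)-F(z)\|^2\le L\,m(z,y)$ [1]. This fails for a skew matrix. The following lemma identifies the correction needed.

LEMMA 1 (Secant inequality) *Let Assumptions 2 and 3 hold, let $y,z\in\Re^n$, and put $d=y-z$ and $m=m(z,y)$.*

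(a) $\|F(y)-F(z)+F'(z)^{\mathrm T}d\|^2\le(4L+2H\|d\|)\,m$.

(b) *For every $\tau\in(0,1]$,*
$$\|F(y)-F(z)-K(z)d\|\le\sqrt{(4L+2H\|d\|)m}+\sqrt{Lm/\tau}+\tfrac12\tau H\|d\|^2 .$$

**Proof:** (a) Let $w=F(y)-F(z)+F'(z)^{\mathrm T}d$. For every $v$,
$$\begin{aligned}0\le m(z+v,y)&=m-\langle F(y)-F(z),v\rangle+\langle F(z+v)-F(z),v-d\rangle\\&\le m-\langle w,v\rangle+\left(L+\tfrac12H\|d\|\right)\|v\|^2 .\end{aligned}$$
Minimizing over $v$ gives the result.

(b) The vector to be estimated is $w-S(z)d$. Since $0\preceq S\preceq LI$,
$$\int_0^1\|S(z+td)d\|^2\,dt\le L\int_0^1\langle S(z+td)d,d\rangle\,dt=Lm .$$
Also, $\|S(z)d\|\le\|S(z+td)d\|+tH\|d\|^2$. Averaging over $t\in[0,\tau]$ and using the Cauchy–Schwarz inequality gives
$$\|S(z)d\|\le\sqrt{Lm/\tau}+\tfrac12\tau H\|d\|^2.$$
Together with (a), this proves (b). ■

*Remark.* The points $y$ and $z$ need not be close. The bound is small as soon as $m$ is small, so it covers problems with large sets of approximate solutions.

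### 2.2. Certificates and models

To apply Lemma 1, an algorithm must keep track of $m$ as well as of the gap. We use a variant of the accuracy certificates of [17]. For a finite nonempty list $Z$ of points in $\Re^n$, let $m_Z(y)$ be the average of $m(z,y)$ over $z\in Z$.

**Definition 1** (Certificate) *A pair $(\bar x,Z)$ with $\bar x\in X$ is an $\varepsilon$-certificate if, for all $y\in X$,*
$$\langle F(y),\bar x-y\rangle+\tfrac12m_Z(y)\le\varepsilon,\qquad\max_{z\in Z}\|z-y\|\le8D.\tag{2}$$

In particular, $G(\bar x)\le\varepsilon$. One sweep produces a first certificate. Indeed, if $s$ minimizes $\langle F(x^0),\cdot\rangle$ over $X$, then for $y\in X$,
$$\langle F(y),s-y\rangle+m(x^0,y)\le\langle F(y)-F(x^0),s-x^0\rangle\le LD^2 .$$
Hence $(s,\{x^0\})$ is an $LD^2$-certificate.

**Definition 2** (Model) *A pair $(q,J)\in\Re^n\times\Re^{n\times n}$ is a model with modulus $\beta\ge L$ for an $\varepsilon$-certificate $(\bar x,Z)$ if, for every $y\in X$, there is an $a(y)\in\Re^n$ with*
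$$\|a(y)-\bar x\|\le D,\qquad\|F(y)-q-Ja(y)\|^2\le\beta\,[m_Z(y)+\varepsilon].\tag{3}$$

LEMMA 2 (Three models) *Let $(\bar x,Z)$ be an $\varepsilon$-certificate, and let* avg *denote the average over $z\in Z$.*

(a) *Under Assumptions 2 and 3, $J=\operatorname{avg}K(z)$ and $q=\operatorname{avg}[F(z)-K(z)z]$ form a model with*
$$\beta=15L+48HD+31\,(L^2H^2D^4/\varepsilon)^{1/3}.$$
*Moreover, $\|J^{\mathrm T}U_i\|\le\alpha$ for all $i$.*

(b) *Under Assumption 2, $J=0$ and $q=\operatorname{avg}F(z)$ form a model with $\beta=2L+128\kappa^2D^2/\varepsilon$.*

(c) *If $F$ has the form (1) and $L=NL_c$, then $J=L_cA^{\mathrm T}A$ and $q=F(\bar x)-J\bar x$ form a model with $\beta=L$. Moreover, $\|J^{\mathrm T}U_i\|=L/\sqrt N$.*

**Proof:** (a) Take $a(y)=y$. For $z\in Z$, Lemma 1.b and $\|y-z\|\le8D$ give
$$\|F(y)-F(z)-K(z)(y-z)\|^2\le3(4L+16HD+L/\tau)\,m(z,y)+3072\,\tau^2H^2D^4 .$$
Choose $\tau=\min\{1,[L\varepsilon/(1024H^2D^4)]^{1/3}\}$, with $\tau=1$ if $H=0$. The last term is then at most $3L\varepsilon/\tau$, and
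$$3L/\tau\le3L+31(L^2H^2D^4/\varepsilon)^{1/3}.$$
Averaging over $Z$ and using the convexity of $\|\cdot\|^2$ proves (3). The last claim follows from $J^{\mathrm T}=-J$.

(b) Let $\bar S$ and $\bar K$ be the means of $S$ and $K$ on the segment from $z$ to $y$, and let $d=y-z$. Then $F(y)-F(z)=\bar Sd+\bar Kd$ and $\|\bar Sd\|^2\le L\,m(z,y)$. Thus
$$\|F(y)-F(z)\|^2\le2L\,m(z,y)+128\kappa^2D^2,$$
and we average as before.

(c) Take $a(y)=\bar x+A^{\mathrm T}[c(Ay)-c(A\bar x)]/L$. Since $AA^{\mathrm T}=NI$, we have $F(y)=q+Ja(y)$ and $\|a(y)-\bar x\|\le\|y-\bar x\|$. Finally, $J^{\mathrm T}U_i=L_cA^{\mathrm T}$. ■

## 3. The sequential algorithm

### 3.1. Description

The algorithm runs in stages, each of which turns an $\varepsilon$-certificate into an $\varepsilon/2$-certificate. One stage is given in Table 2.

The set $\mathcal R_i^t$ lists the components whose results from sweep $t$ are available when subproblem $i$ is formed. In the sequential algorithm, $\mathcal R_i^t=\{1,\dots,i-1\}$. The parameter $\rho\ge0$ depends on the computing model and is specified below.

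*Table 2. One stage of the decomposition algorithm*

0. (*Initialization*): Given an $\varepsilon$-certificate $(\bar x,Z)$ and a model $(q,J)$ with modulus $\beta$, set $u^0=a^0=\bar x$, $b^0=q$, $t=0$, and
$$k=\left\lceil\frac{512\rho D^4}{\varepsilon^2}+\frac{768\beta D^2}{\varepsilon}\right\rceil,\qquad\eta=\frac{8D^2}{k\varepsilon},\qquad\lambda=\frac{12\beta}{k}.$$

1. (*Sweep*): For $i=1,\dots,N$, form
$$a^{t,i}=a^t+\sum_{j\in\mathcal R_i^t}\delta^{t,j},\qquad h_i^t=U_i^{\mathrm T}(b^t+Ja^{t,i}),$$
find a solution $s_i^t$ to [LP$_i(h_i^t)$], and set
$$z_i^t=u_i^t+\eta\,[h_i^t-F_i(u^t)],\qquad\delta^{t,i}=\eta J^{\mathrm T}U_i(s_i^t-z_i^t).$$

2. (*Update*): Set
$$u^{t+1}=u^t+\eta\,[h^t-F(z^t)],\quad a^{t+1}=a^t+\sum_i\delta^{t,i},\quad b^{t+1}=b^t+\lambda(s^t-z^t).$$

3. (*Termination*): Increase $t$ by one. If $t<k$, return to Step 1. Otherwise output
$$x^+=\frac1{13}\bar x+\frac{12}{13k}\sum_{t=0}^{k-1}s^t,\qquad Z^+=(z^0,\dots,z^{k-1}).$$

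The points $z^t$ may be infeasible, but $x^+\in X$. Besides the subproblems, a sweep costs two evaluations of $F$ and the equivalent of two products with $J$. Building the model of Lemma 2.a adds one Jacobian evaluation per sweep.

The update of $u$ is Tseng's forward–backward–forward step [20], and the updates of $a$ and $b$ are online gradient steps [24]. Generating the cost vectors from auxiliary dual variables is in the spirit of [13].

### 3.2. Analysis of one stage

The computing model enters the analysis only through the inequality
$$\Big\|\sum_i\delta^{t,i}\Big\|^2-2\sum_i\sum_{j\in\mathcal R_i^t}\langle\delta^{t,j},\delta^{t,i}\rangle\le\rho\,\eta^2\|s^t-z^t\|^2.\tag{4}$$

For $y\in X$, put $b(y)=F(y)-Ja(y)$ and
$$V_t(y)=\frac{\|u^t-y\|^2+\|a^t-a(y)\|^2}{2\eta}+\frac{\|b^t-b(y)\|^2}{2\lambda}.$$

LEMMA 3 (One sweep) *If (4) holds, then for every $y\in X$,*
$$m(z^t,y)+\langle F(y),s^t-y\rangle+\frac{\|z^t-u^t\|^2}{4\eta}+V_{t+1}(y)\le V_t(y)+\frac{\|s^t-u^t\|^2}{8\eta k}.\tag{5}$$

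**Proof:** We omit $t$ and mark the next iterate by $+$. The choice of $k$ and $\beta\ge L$ imply
$$\eta L\le\tfrac12,\qquad\nu:=\eta\rho+\lambda\le\frac{\varepsilon}{64D^2}=\frac1{8\eta k}.\tag{6}$$
Since each $s_i$ solves its subproblem, $\langle h,s-y\rangle\le0$. Therefore
$$m(z,y)+\langle F(y),s-y\rangle\le\langle F(z)-h,z-y\rangle-\langle h-F(y),s-z\rangle.\tag{7}$$

For the first term on the right, use $\eta[F(z)-h]=u-u^+$ and $z-u^+=\eta[F(z)-F(u)]$:
$$\begin{aligned}2\eta\langle F(z)-h,z-y\rangle&=\|u-y\|^2-\|u^+-y\|^2+\|z-u^+\|^2-\|z-u\|^2\\&\le\|u-y\|^2-\|u^+-y\|^2-\tfrac34\|z-u\|^2.\end{aligned}$$

For the second term, the definition of $h_i$ gives
$$\langle h-F(y),s-z\rangle=\langle b-b(y),s-z\rangle+\frac1\eta\sum_i\langle a^{t,i}-a(y),\delta^{t,i}\rangle .$$
Here
$$2\lambda\langle b-b(y),s-z\rangle=\|b^+-b(y)\|^2-\|b-b(y)\|^2-\lambda^2\|s-z\|^2,$$
and, by (4),
$$2\sum_i\langle a^{t,i}-a(y),\delta^{t,i}\rangle\ge\|a^+-a(y)\|^2-\|a-a(y)\|^2-\rho\eta^2\|s-z\|^2 .$$

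The right-hand side of (7) is thus at most
$$V_t(y)-V_{t+1}(y)-\frac3{8\eta}\|z-u\|^2+\frac\nu2\|s-z\|^2 .$$
Now apply $\frac12\|s-z\|^2\le\|s-u\|^2+\|z-u\|^2$ and (6). ■

LEMMA 4 (One stage) *If (4) holds in every sweep, then $(x^+,Z^+)$ is an $\varepsilon/2$-certificate.*

**Proof:** We have $D^2/\eta=k\varepsilon/8$. By (3) and then (2),
$$V_0(y)\le\frac{D^2}\eta+\frac k{24}[m_Z(y)+\varepsilon]\le\frac{2D^2}\eta-\frac k{12}\langle F(y),\bar x-y\rangle.\tag{8}$$

We first bound the iterates. Let $x^*$ solve [VIP]. We claim that
$$V_t(x^*)\le(2+2t/k)D^2/\eta,\qquad t=0,\dots,k.$$
For $t=0$ this follows from (8). Suppose that it holds for some $t<k$. Then $\|u^t-x^*\|\le\sqrt8D$, so $u^t$ is within $4D$ of every point of $X$. The last term of (5) is therefore at most $2D^2/(\eta k)$. For $y=x^*$, all terms on the left of (5) are nonnegative. This proves the claim for $t+1$.

The same inequality gives $\|z^t-u^t\|\le4D$. Hence $\|z^t-y\|\le8D$ for all $y\in X$.

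Now let $y\in X$ be arbitrary. Sum (5), use (8), and divide by $k$:
$$m_{Z^+}(y)+\Big\langle F(y),\frac1k\sum_ts^t-y\Big\rangle+\frac1{12}\langle F(y),\bar x-y\rangle\le\frac{4D^2}{\eta k}=\frac\varepsilon2 .$$
Multiplying by $12/13$ and using $m_{Z^+}\ge0$ gives (2) for $(x^+,Z^+)$, with $\varepsilon/2$ in place of $\varepsilon$. ■

### 3.3. Complexity

The complete algorithm starts from the $LD^2$-certificate of Section 2.2. It performs stages with the accuracies $\varepsilon_j=2^{-j}LD^2$, $j=0,1,\dots$, for as long as $\varepsilon_j$ exceeds the target $\varepsilon$. In Theorems 1–4, $0<\varepsilon\le LD^2$.

THEOREM 1 (Complexity of the sequential algorithm) *Let Assumptions 2 and 3 hold. With the model of Lemma 2.a and $\rho=\alpha^2$, the sequential algorithm finds an $x\in X$ with $G(x)\le\varepsilon$ in at most*
$$C\left[\frac{\alpha^2D^4}{\varepsilon^2}+R(\varepsilon)\right]$$
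*sweeps. The order of the components may change from sweep to sweep.*

**Proof:** Number the components in the order used in sweep $t$. All cross terms in (4) cancel, and its left-hand side equals
$$\sum_i\|\delta^{t,i}\|^2\le\alpha^2\eta^2\|s^t-z^t\|^2 .$$
Lemma 4 therefore applies to every stage. By Lemma 2.a, stage $j$ takes at most $C[\alpha^2D^4/\varepsilon_j^2+R(\varepsilon_j)]$ sweeps. Each term grows geometrically in $j$, and $\varepsilon_j>\varepsilon$ in every stage performed. Summation gives the bound. The initial sweep is absorbed since $R(\varepsilon)\ge1$. ■

## 4. Parallel algorithms

### 4.1. The synchronized parallel algorithm

Here $\mathcal R_i^t=\emptyset$, so the subproblems of a sweep can be solved simultaneously.

THEOREM 2 (Complexity of the synchronized parallel algorithm) *Let Assumption 2 hold. With the model of Lemma 2.b and $\rho=0$, the synchronized algorithm finds an $x\in X$ with $G(x)\le\varepsilon$ in at most*
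$$C\left[\frac{\kappa^2D^4}{\varepsilon^2}+\frac{LD^2}{\varepsilon}\right]$$
*sweeps. No Jacobian is evaluated.*

**Proof:** Since $J=0$, (4) is trivial. Apply Lemma 4 and sum over the stages as in Theorem 1. ■

### 4.2. The partially asynchronous algorithm

Let the processors share the vector $a$ and add their increments to it as they finish. Within each sweep, number the components in the order of these additions. We use a bounded delay condition of the kind studied in [3].

ASSUMPTION 4 (Bounded delays) *For some integer $P\in[1,N]$ and all $i$ and $t$,*
$$\{1,\dots,i-P\}\subseteq\mathcal R_i^t\subseteq\{1,\dots,i-1\}.$$

Delays are thus counted in completed subproblems, and Step 2 remains a synchronization point. The assumption holds, in particular, if the subproblems are solved in batches of $P$.

THEOREM 3 (Complexity of the partially asynchronous algorithm) *Let Assumptions 2–4 hold. With the model of Lemma 2.a and $\rho=(2P-1)\alpha^2$, the algorithm finds an $x\in X$ with $G(x)\le\varepsilon$ in at most*
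$$C\left[\frac{P\alpha^2D^4}{\varepsilon^2}+R(\varepsilon)\right]$$
*sweeps.*

**Proof:** The left-hand side of (4) equals
$$\sum_i\|\delta^{t,i}\|^2+2\sum_i\ \sum_{j<i,\ j\notin\mathcal R_i^t}\langle\delta^{t,j},\delta^{t,i}\rangle .$$
Each index occurs in at most $2(P-1)$ pairs of the double sum. The expression is therefore at most $(2P-1)\sum_i\|\delta^{t,i}\|^2$, and (4) holds. The rest is as in Theorem 1. ■

When $P\alpha^2>\kappa^2$, one can use Theorem 2 instead. This gives the second row of Table 1.

THEOREM 4 (Mappings of traffic equilibrium form) *Let $F$ have the form (1), where $c$ is monotone and Lipschitz continuous with modulus $L_c$ on the whole space, and let $L=NL_c$. Let Assumption 4 hold. With the model of Lemma 2.c and $\rho=(2P-1)L^2/N$, the algorithm finds an $x\in X$ with $G(x)\le\varepsilon$ in at most*
$$C\left[\frac PN\cdot\frac{L^2D^4}{\varepsilon^2}+\frac{LD^2}\varepsilon\right]$$
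*sweeps.*

**Proof:** Repeat the preceding proof with $\|J^{\mathrm T}U_i\|=L/\sqrt N$ and $\beta=L$. ■

## 5. Lower bounds

### 5.1. The computing model

A *$P$-parallel algorithm with budget $k$*, where $k$ is a positive integer, is a deterministic procedure of the following kind. It knows $F$ completely, as well as $x^0$ and $D$. It makes $kN$ subproblem calls in consecutive rounds of $P$ calls, of which the last may be shorter. The components and cost vectors of a round may depend in any way on the answers from earlier rounds. An answer may be any solution of the subproblem. The output $\hat x$ must be feasible for every instance.

Necessarily, $\hat x_i$ lies in the convex hull of $x_i^0$ and the answers for component $i$. Indeed, replacing $X_i$ by that hull leaves all the answers valid.

Both lower bounds use a resisting oracle, as in [16, 23], together with the sparsity argument of [12, 15]. Replacing $X$ by $\theta X$ and $F$ by $\theta F(\cdot/\theta)$ preserves $L$, $\alpha$, $\kappa$, $HD$ and $G/D^2$. We may therefore take $D^2=6$.

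Let $x_i=(v_i,w_i)\in V_i\times E$, for Euclidean spaces $V_i$ and $E$, and let
$$X_i=N^{-1/2}\Big(\operatorname{conv}(\{0\}\cup\mathcal A_i)\times\{w\in E:\|w\|\le1\}\Big).$$
Here $\mathcal A_i\subset V_i$ is an orthonormal family, whose members we call *atoms*. The diameter of $X$ is at most $\sqrt6$. The atoms are created during the run, under three rules.

1. The first atom $e$ of component $i$ defines $x_i^0=N^{-1/2}(e,0)$.
2. Every later atom is orthogonal to the $V_i$-parts of all cost vectors submitted for component $i$ so far, including those of the current round.
3. Calls are answered after the atoms of the round have been created. The $w$-part is an exact minimizer. The $v$-part is $N^{-1/2}$ times a cheapest existing atom if that atom has nonpositive cost, and is $0$ otherwise.

Atoms created later have zero cost, so every answer is valid for the final set $X_i$.

The vector $\sqrt N\hat v_i$ is always a nonnegative combination of atoms. If component $i$ receives a new atom in every round in which it is called, then the $v$-part of every answer comes from an atom, and
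$$\sqrt N\,\hat v_i\in\operatorname{conv}\mathcal A_i.\tag{9}$$

Finally, let $Qx=(v,\omega)$, where $\omega=N^{-1/2}\sum_iw_i$. Then $\|Q\|=1$, and $\|\omega\|\le1$ on $X$. Write $Q\hat x=(\hat v,\hat\omega)$. For a mapping $F=Q^{\mathrm T}\circ\Phi\circ Q$, the feasible point $y$ with $y_i=(0,N^{-1/2}p)$ shows that
$$G(\hat x)\ge\langle\Phi(0,p),(\hat v,\hat\omega-p)\rangle,\qquad\forall p\in E,\ \|p\|\le1.\tag{10}$$

### 5.2. Affine mappings

THEOREM 5 (Complexity of affine problems) *Let $0<\alpha\le\kappa\le L$, $1\le P\le N$ and $k\ge1$. For every $P$-parallel algorithm with budget $k$, there is an instance with a linear mapping, satisfying Assumptions 1 and 2, on which*
$$G(\hat x)\ge D^2\max\left\{\frac{\alpha_P}{21\sqrt k},\ \frac L{48k}\right\}.$$
*Conversely, there is a $P$-parallel algorithm with budget $k$ which achieves*
$$G(\hat x)\le CD^2\left(\frac{\alpha_P}{\sqrt k}+\frac Lk\right)$$
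*on all affine instances satisfying these assumptions, in every dimension.*

**Proof:** Let $g=\min\{P,\lfloor\kappa^2/\alpha^2\rfloor\}$, so that $g\alpha^2\ge\alpha_P^2/2$. For each nonempty $I\subseteq\mathcal C$ with $|I|\le g$, take a space $E_I$ of dimension $2kN+2$. Put
$$E=\bigoplus_IE_I,\qquad V_i=\bigoplus_{I\ni i}E_I,\qquad(Bv)_I=\sum_{i\in I}v_{i,I}.$$
Then $\|B\|\le\sqrt g$, and $B$ is an isometry on each $V_i$.

In each round, split the components called into at most $\lceil P/g\rceil$ sets $I$ of size at most $g$. For each such $I$, choose a unit vector in $E_I$ which is orthogonal to those chosen there earlier and to the $E_I$-parts of all $v$-cost vectors so far. The dimension permits this. Give this vector as a new atom to every $i\in I$. The first atoms are created in the same way, from a partition of $\mathcal C$.

Then (9) holds for all $i$. The vectors chosen are orthonormal in $E$, and their number is at most
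$$\lceil N/g\rceil+\lceil kN/P\rceil\lceil P/g\rceil\le6kN/g .$$
The vector $B\hat v$ is a combination of them whose coefficients sum to $\sqrt N$. Hence $\|B\hat v\|^2\ge g/(6k)$.

Take $\Phi(v,\omega)=\alpha(B^{\mathrm T}\omega,-Bv)$. The mapping $F$ is linear and skew, with norm at most $\alpha\sqrt g\le\kappa$. Also,
$$\|F(U_ix_i)\|^2\le\alpha^2\left(\|v_i\|^2+\tfrac gN\|w_i\|^2\right)\le\alpha^2\|x_i\|^2 .$$
With $p=B\hat v/\|B\hat v\|$, (10) gives
$$G(\hat x)\ge\alpha\|B\hat v\|\ge\frac{\alpha_P}{\sqrt{12k}}\ge\frac{\alpha_PD^2}{21\sqrt k}.$$

For the second term, run the same construction with $F(x)=Lx$. There are at most $(k+1)N$ atoms, and they are orthonormal in $\prod_iV_i$. Thus $\|\hat v\|^2\ge1/(k+1)$. The feasible point $y=\hat x/2$ gives
$$G(\hat x)\ge L\|\hat x\|^2/4\ge LD^2/(48k).$$

For the converse, use Theorem 3 with $H=0$ if $P\alpha^2\le\kappa^2$, and Theorem 2 otherwise. A sweep padded to full rounds takes at most $2N$ calls. For $\varepsilon=CD^2(\alpha_P/\sqrt k+L/k)$ with $C$ large enough, at most $k/2$ sweeps are needed, provided that $\varepsilon\le LD^2$. If $\varepsilon>LD^2$, the initial sweep suffices. ■

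### 5.3. The role of smoothness

Theorem 2 does not involve $H$, and one might hope that Theorem 1 need not either. The next result shows otherwise. Its mapping has a skew part which, at each point, is spread thinly over the components. The directions in which it acts vary with the point, and they follow the history of the oracle's answers.

THEOREM 6 (Small block asymmetry alone is not enough) *Let $L,D,\alpha>0$, $HD\ge L$ and $k\ge1$. For all sufficiently large $N$, there is a mapping $F$ satisfying Assumptions 1–3, with $\kappa=L$, such that every $1$-parallel algorithm with budget $k$ has*
$$G(\hat x)\ge10^{-6}LD^2\min\left\{k^{-1/2},\ (HD/L)^{2/5}k^{-4/5}\right\}$$
*on some product set of diameter at most $D$, for some starting point.*

**Proof:** Let $D^2=6$, and put
$$M=\left\lfloor4\min\{\sqrt k,\,(\sqrt k\,HD/L)^{2/5}\}\right\rfloor,\quad r=M^{-3/2},\quad\Lambda=\frac L6,\quad\sigma=\frac{\Lambda M}{576\sqrt k}.$$
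Then $M\ge4$ and $\sigma\le\Lambda$. For $N\ge M$, let
$$\ell=\left\lceil\frac{(k+1)N}{M-2}\right\rceil,\qquad\gamma^2=\frac{2k+1}\ell+\frac1N .$$
We have $M\ell\le5kN$, and $\gamma\to0$ as $N\to\infty$.

(i) *A tree of spaces.* Let $W=(\Re^{4k+3})^N$. Consider the unit vectors in $W$ whose $N$ components all have norm at most $\gamma$. Choose a finite $1/(2\sqrt\ell)$-net $\mathcal L$ in this set, with at least $M$ elements.

Take a rooted tree with $M$ levels, in which the children of each non-leaf node are labelled by the elements of $\mathcal L$. Attach a copy of $\Re\times W$ to each node, and let $E$ be the direct sum of these copies. Let $V_i\subset E$ consist of the $i$th factors of all the copies of $W$. Let $\Pi_i$ be the orthogonal projection onto $V_i$, and let $\Pi=\sum_i\Pi_i$. We regard $v=(v_i)$ as an element of $E$. For $c\in\mathcal L$, define the unit vector $\tilde c=(\sqrt3/2,\,c/2)$.

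(ii) *A nonexpansive mapping.* For $z=(z_c)_{c\in\mathcal L}$ with $z_c\in\Re\times W$, define
$$\Theta(z)=\psi(z)\sum_c\|z_c\|^2\tilde c,\qquad\psi(z)=\frac1{r+\sqrt{r^2+\|z\|^2}} .$$
Define $T:E\to E$ as follows. At a non-leaf node, $T(\omega)$ equals $\Theta$ applied to the components of $\omega$ at the children of that node. At a leaf it is zero. We claim that
$$\|T'\|\le1,\qquad\|T''\|\le\frac9{2r},\qquad\|\Pi_iT'\|\le\frac{3\gamma}2.\tag{11}$$
Different nodes have disjoint inputs and orthogonal outputs, so it suffices to prove these bounds for $\Theta$.

We have $\Theta'(0)=0$. Let $z=t\theta$ with $t>0$ and $\|\theta\|=1$, and put
$$\varphi(t)=\sqrt{r^2+t^2}-r,\qquad\bar c=\sum_c\|\theta_c\|^2c.$$
Then $\Theta(z)=\varphi(t)(\sqrt3/2,\bar c/2)$. For a direction $d=\xi\theta+e$ with $e\perp\theta$,
$$\Theta'(z)d=\left(\frac{\sqrt3}2\varphi'(t)\xi,\ \ \frac12\varphi'(t)\xi\,\bar c+\frac{\varphi(t)}t\sum_c\langle\theta_c,e_c\rangle(c-\bar c)\right).$$
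Both $\varphi'(t)$ and $\varphi(t)/t$ lie in $[0,1]$, and $\sum_c\|\theta_c\|^2\|c-\bar c\|^2=1-\|\bar c\|^2$. By the Cauchy–Schwarz inequality, the second entry has norm at most
$$\tfrac12|\xi|\,\|\bar c\|+\|e\|\sqrt{1-\|\bar c\|^2}\le\sqrt{\xi^2/4+\|e\|^2}.$$
Hence $\|\Theta'(z)d\|^2\le\xi^2+\|e\|^2$, which is the first bound.

The quadratic factor of $\Theta$ and its first two derivatives have norms at most $t^2$, $2t$ and $2$. Further,
$$t\psi\le1,\qquad\|\psi'\|\le\psi^2,\qquad\|\psi''\|\le2\psi^3+\psi^2/\sqrt{r^2+t^2}.$$
The product rule gives $\|\Theta''\|\le9\psi\le9/(2r)$. After projection onto the $i$th factor of $W$, the bounds for the quadratic factor are multiplied by $\gamma/2$. The projected derivative therefore has norm at most $\frac\gamma2(2t\psi+t^2\psi^2)\le3\gamma/2$. This proves (11).

(iii) *The monotone mapping.* Let $F=Q^{\mathrm T}\circ\Phi\circ Q$, where
$$\Phi(v,\omega)=\Big(\Lambda v+\sigma\Pi[2T(\omega)-\omega],\ \ -\sigma v+\frac{2\sigma^2}\Lambda[\omega-T(\omega)]\Big).$$
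For two arguments, let $\Delta v$, $\Delta\omega$ and $\Delta$ be the differences of $v$, $\omega$ and $\omega-T(\omega)$. Since $T$ is nonexpansive, $2\langle\Delta,\Delta\omega\rangle\ge\|\Delta\|^2$. The monotonicity product of $\Phi$ is thus
$$\Lambda\|\Delta v\|^2-2\sigma\langle\Delta,\Delta v\rangle+\frac{2\sigma^2}\Lambda\langle\Delta,\Delta\omega\rangle\ge\Lambda\Big\|\Delta v-\frac\sigma\Lambda\Delta\Big\|^2\ge0 .$$

The four blocks of $\Phi'$ have norms at most $\Lambda$, $3\Lambda$, $\Lambda$ and $4\Lambda$. Hence $\|F'\|\le\sqrt{27}\Lambda\le L$. By (11), $F'$ has Lipschitz modulus at most
$$\frac{13\sigma}r=\frac{13\Lambda M^{5/2}}{576\sqrt k}\le\frac{13\cdot32}{6\cdot576}HD\le H .$$
The skew part of $\Phi'$ maps a direction $(d_v,d_\omega)$ to
$$\Big(\sigma\Pi T'd_\omega,\ -\sigma T'^{\mathrm T}d_v-\frac{\sigma^2}\Lambda(T'-T'^{\mathrm T})d_\omega\Big).$$
It follows that $\|K(x)U_i\|\le\sigma(3\gamma/2+3/\sqrt N)$, which is at most $\alpha$ for large $N$.

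(iv) *The oracle.* Fix a unit vector $f_0\in\Re^{4k+3}$, and let $f=N^{-1/2}(f_0,\dots,f_0)\in W$. Each component receives a first atom, and one new atom at each of its first $2k$ calls.

Atoms are placed in the copy of $W$ at a *current node*, initially the root. They are chosen orthogonal to $f_0$, to the earlier atoms of the same component, and to the cost vectors required by Rule 2. This imposes at most $4k+1$ linear conditions, so the choice is possible.

A node is *closed* once it holds $\ell$ atoms. To close it, form
$$c^\circ=\ell^{-1/2}\sum e+\zeta f,$$
where the sum runs over the atoms at the node and $\zeta\in[0,1]$ makes $c^\circ$ a unit vector. The components of $c^\circ$ have norm at most $\gamma$. Choose a label $c\in\mathcal L$ within $1/(2\sqrt\ell)$ of $c^\circ$, and make the child with that label the current node. Then
$$\langle c,e\rangle\ge\frac1{2\sqrt\ell}\quad\text{for every atom $e$ at the closed node}.\tag{12}$$

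There are at most $(k+1)N\le(M-2)\ell$ atoms, so they all lie in the first $M-2$ levels. When the algorithm has stopped, close the remaining nodes of these levels in the same way, although they are not full.

At level $M-1$, choose a child at which the component of $\hat\omega$ has norm at most $M^{-1/2}$. This is possible because $\|\hat\omega\|\le1$ and $|\mathcal L|\ge M$. We have obtained a path from the root to a leaf, with labels $c_1,\dots,c_{M-1}$. Let $c_M\in\mathcal L$ be arbitrary.

(v) *The gap.* Let $b=M^{-1/2}$. Let $p$ equal $b\,\tilde c_j$ at the $j$th node of the path, for $j=1,\dots,M$, and zero elsewhere. Then $\|p\|=1$. The vector $T(p)$ equals $\varphi(b)\tilde c_j$ at the $j$th node for $j<M$, and is zero elsewhere. Moreover, $0\le b-\varphi(b)\le r\le b/4$.

At least $N/2$ components are called at most $2k$ times, and (9) holds for these. By (12), the other components contribute nonnegative terms, and
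$$\langle2T(p)-p,\hat v\rangle\ge\frac b2\cdot\frac N2\cdot\frac1{\sqrt N}\cdot\frac1{4\sqrt\ell}=\frac1{16}\sqrt{\frac N{M\ell}}\ge\frac1{36\sqrt k}.$$

On the first $M-1$ levels, $p-T(p)$ has norm at most $r\sqrt M=1/M$, while $\|\hat\omega-p\|\le2$. At the leaf of the path, these two vectors have norms at most $b$ and $2b$. Therefore
$$\langle p-T(p),\hat\omega-p\rangle\ge-4/M.$$
Now (10) gives
$$G(\hat x)\ge\frac\sigma{36\sqrt k}-\frac{8\sigma^2}{\Lambda M}=\frac\sigma{72\sqrt k}=\frac{LM}{248832\,k}.$$
Since $M\ge3\min\{\sqrt k,(\sqrt k\,HD/L)^{2/5}\}$ and $D^2=6$, the result follows. ■

### 5.4. Qualitative analysis

For affine problems, Theorem 5 shows that the optimal number of sweeps has the order
$$\frac{LD^2}\varepsilon+\min\{P\alpha^2,\kappa^2\}\frac{D^4}{\varepsilon^2}.$$
The first term does not depend on the computing model. The second is due to asymmetry, and it grows linearly in $P$ until $P=\kappa^2/\alpha^2$.

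A sweep takes about $N/P$ rounds. Suppose that the second term dominates already for $P=1$. Then, in the worst case, up to $\kappa^2/\alpha^2$ processors reduce the number of rounds by at most a constant factor, whatever deterministic algorithm is used.

When $\kappa=L=\sqrt N\alpha$, the sequential algorithm saves a factor of order $\min\{N,LD^2/\varepsilon\}$ in subproblems over every deterministic algorithm that solves them $N$ at a time. The ordering of the computing models suggested by the step lengths in [18] is here a property of the problem class.

For nonlinear problems, Theorem 6 adds two facts. If $H$ is unrestricted, then for large $N$ a sequential algorithm may need $\Omega(L^2D^4/\varepsilon^2)$ sweeps, however small $\alpha$ is. If $HD=L$, then no bound of the form $C\alpha^2D^4/\varepsilon^2+o((LD^2/\varepsilon)^{5/4})$ holds uniformly in $\alpha$ and $N$. Smooth nonlinear problems are thus strictly harder than affine ones.

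## 6. Concluding remarks

For smooth monotone variational inequalities over product sets, we have determined the leading term of the dimension-independent deterministic complexity, counted in linear subproblems, for every degree of parallelism $1\le P\le N$. For affine mappings, the whole complexity is determined up to absolute constants.

For nonlinear mappings, the exponent of the remainder lies between $5/4$ and $4/3$; we have not determined it. The lower bounds use spaces of large dimension, and they do not cover randomized algorithms.

The upper bounds concern the dual gap function, and we do not know whether they hold for the primal one. They assume known problem constants and monotonicity outside $X$. The asynchronous algorithm also retains one synchronization per sweep. No attempt has been made to optimize the numerical constants, and the algorithms have not been tested computationally.
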